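# A SHARP SMOOTHNESS THRESHOLD FOR MULTISTAGE PREDICTION IN MARKOVIAN STRUCTURES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We estimate $m(x)=E(Z\mid X=x)$ at a point from i.i.d. triples satisfying $E(Z\mid X,Y)=f(Y)$. Chen (1996) showed, for scalar variables and twice differentiable $f$, that a multistage smoother does as well as an oracle who knows $f$. We determine when this is possible. Let $X\in\mathbb R^q$ and $Y\in[0,1]^d$. Suppose that $m$ has smoothness $\beta$, that $f$ has smoothness $a>0$, and that the conditional density of $X$ given $Y$ is bounded and has smoothness $b\ge0$ in $Y$. Under moment and local regularity conditions, the minimax mean squared error is asymptotically that of the oracle if $a+b>d\beta/(2\beta+q)$. If $a+b<d\beta/(2\beta+q)$, it is asymptotically the same, including its constant, as when $Y$ is discarded. We also find the exact order of the minimax distance to the oracle smoother for all $a$ and $b$. In Chen's setting, Hölder continuity of $f$ of any order above $2/5$ suffices.

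*Key words and phrases:* Markov property, minimax constant, multistage smoother, oracle property, phase transition.

## 1. Introduction

This paper is about how much an intermediate variable can contribute to nonparametric prediction. We observe i.i.d. triples $(X_i,Y_i,Z_i)\in\mathbb R^q\times\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, with the Markov property $E(Z\mid X,Y)=f(Y)$. Only $X$ is seen when a prediction is made, so the quantity to estimate is
$$m(x)=E(Z\mid X=x)=E\{f(Y)\mid X=x\}.$$
We take the point of interest to be $x=0$.

Such data arise when $X$ is a cheap, noisy version of an expensive measurement $Y$. They also arise when $Y$ is a state visited before the forecast horizon, or a surrogate endpoint.

For a kernel $K$ and a bandwidth $h$, let $\omega_i=K(X_i/h)/\sum_jK(X_j/h)$, with $0/0=0$. Consider the three smoothers
$$\tilde m=\sum_i\omega_iZ_i,\qquad m^*=\sum_i\omega_if(Y_i),\qquad \hat m=\sum_i\omega_i\sum_jH_{ij}Z_j. \tag{1}$$
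The first is the direct Nadaraya–Watson estimator. The second is the *oracle smoother*, which has the same bias and a smaller variance, but requires $f$. The third is a *multistage smoother*, in which a matrix $H$ depending on $Y_1,\dots,Y_n$ supplies estimates of the $f(Y_i)$. Chen (1996) proposed it with
$$H_{ij}=\frac{K_1\{(Y_i-Y_j)/\ell\}}{\sum_lK_1\{(Y_i-Y_l)/\ell\}}. \tag{2}$$
Chen's main theorem says that $\hat m$ has the asymptotic mean squared error of $m^*$. It assumes that $q=d=1$, that $f$ has a Hölder continuous second derivative, and that the densities satisfy several conditions. Chen, Yang and Hafner (2004) carried the comparison with the direct smoother over to time series.

Related two-stage methods have been studied since. Kennedy (2023) gave oracle results for regression on estimated outcomes. Xia and Wainwright (2024) and Su, Zhou and Huang (2026) obtained convergence rates when further pairs $(X,Y)$ are available without $Z$. Liu, Levis, Yang and Han (2026) computed the variance reduction that a Markov restriction gives for an average treatment effect. To our knowledge, it has not been determined how much smoothness Chen's gain requires, whether a larger gain is possible, or how much of it survives when $f$ is rough.

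We answer these questions for i.i.d. data. Theorem 1 shows that Chen's own estimator, with a small first-stage bandwidth, needs only a Hölder exponent above $2/5$ in place of two derivatives. Theorems 2 and 3 concern all estimators. They hold over classes in which $Y$ is bounded but otherwise arbitrarily distributed, the conditional density of $X$ given $Y$ is bounded, and certain moment and local regularity conditions hold. With $\beta,a,b$ as in the abstract, put
$$s=a+b,\qquad s^*=\frac{d\beta}{2\beta+q}.$$
The oracle smoother can be reproduced uniformly to first order if and only if $s>s^*$. In that case the oracle's minimax constant is attained and cannot be improved. If $s<s^*$, no part of the gain survives in the minimax risk.

To cover every $s>s^*$ we use a different first stage. Divide $[0,1]^d$ into $k=\ell^{-d}$ cubes of side $\ell$. In each cube, regress the $Z_i$ by least squares on the polynomials in $Y_i$ of degree less than $\max(a,b)$. The fitted values are always well defined, and $H$ is an orthogonal projection. We call the resulting $\hat m$ the *projection smoother*.

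Several of our tools come from semiparametric theory. That a projection multiplies two approximation errors was used by Donald and Newey (1994). Perturbing two functions with common random signs is the device of Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). When $q=d$, the number $s^*$ is also the elbow in the rate for conditional treatment effects found by Kennedy (2023) and Kennedy, Balakrishnan, Robins and Wasserman (2024). In our problem the rate is the same on both sides of $s^*$ and only the constant changes, so the lower bound has to identify a limit experiment exactly.

Section 2 states the results, Section 3 gives examples, and Section 4 is a summary. Conditions and proofs are in the Appendix.

## 2. Asymptotic Properties

Let $N=nh^q$ and
$$u(x)=\operatorname{Var}\{f(Y)\mid X=x\},\qquad w(x)=E\{\operatorname{Var}(Z\mid X,Y)\mid X=x\}.$$
Thus $\operatorname{Var}(Z\mid X=x)=u(x)+w(x)$. The first result is for a fixed law in which $f$ is Hölder continuous of order $a\le1$. Here $Y$ may be unbounded.

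**Theorem 1.** *Assume Conditions* (C1)–(C3) *in the Appendix, and let $H$ be given by* (2). *If $h\to0$, $N\to\infty$, $n\ell^d\to\infty$ and $N\ell^{2a}\to0$, then*
$$E(\hat m-m^*)^2=o(N^{-1}).$$

**Corollary 1.** *Assume* (C1)–(C3) *with $q=d=1$ and $a>2/5$. Suppose that $K$ is symmetric, that $u$ is continuous at $0$, and that $m$ and the density $p_X$ of $X$ are twice continuously differentiable near $0$. Suppose also that*
$$D_1=\frac{u(0)\int K^2}{p_X(0)},\qquad D_2=\Big(\int t^2K(t)\,dt\Big)^2\Big\{\frac{m'(0)p_X'(0)}{p_X(0)}+\frac{m''(0)}2\Big\}^2$$
*are positive. Then, with* (2), *$\ell=(\log n)/n$ and $h=\{D_1/(4D_2n)\}^{1/5}$,*
$$E\{\hat m-m(0)\}^2=(4^{1/5}+4^{-4/5})D_1^{4/5}D_2^{1/5}n^{-4/5}+o(n^{-4/5}). \tag{3}$$

**Proof.** The oracle is a Nadaraya–Watson estimator based on the pairs $(X_i,f(Y_i))$. Its mean squared error is $\{D_1/(nh)+D_2h^4\}\{1+o(1)\}$ (Collomb (1977), Härdle (1990)). Since $N\ell^{2a}\to0$, Theorem 1 and Minkowski's inequality give (3). ∎

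Formula (3) is the conclusion of Chen's main theorem. It now requires no derivative of $f$ or of the density of $Y$, and no integrability condition on density ratios. The first-stage bandwidth must be smaller than Chen allows. We bound $\operatorname{Var}(Z\mid X,Y)$ where Chen bounds $\operatorname{Var}(Z\mid Y)$; the two coincide for a Markov chain.

For the rest of this section let $h=n^{-1/(2\beta+q)}$, so that $N=h^{-2\beta}$. Let $\mathcal P_n$ be the class of laws satisfying (C2) and (C4)–(C6). Besides the smoothness assumptions, these conditions require $p_X$, $u$ and $w$ to be close to positive constants $p_0$, $u_0$ and $w_0$ near the origin. Define
$$G_n=\inf_{\bar m}\sup_{\mathcal P_n}E(\bar m-m^*)^2,\qquad R_n=\inf_{\bar m}\sup_{\mathcal P_n}E\{\bar m-m(0)\}^2,$$
where the infima are over all estimators based on the $n$ triples.

**Theorem 2.** *Let $K$ satisfy* (C1), *and put*
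$$k_1=n^{d/(2a+d)},\qquad k_2=(nN)^{d/(2s+d)},\qquad k^*=\max(N,k_1,k_2).$$
*For all $\beta>0$, $a>0$ and $b\ge0$,*
$$G_n\asymp\frac1N\min\Big(\frac{k^*}{n},1\Big). \tag{4}$$
*This order is attained by the projection smoother with $k\asymp k^*$ if $k^*\le n$, and by $\tilde m$ otherwise. In particular, $NG_n\to0$ if and only if $s>s^*$.*

To state the exact constants, let $L$ be the constant in (C5). Let $\Sigma$ be the set of bounded, compactly supported, measurable $g$ on $\mathbb R^q$ such that $|g(t)-T(t)|\le L|t|^\beta$ for all $t$, for some polynomial $T$ of degree less than $\beta$. Consider estimating $g(0)$ under squared loss from the white noise observation
$$g(t)\,dt+V^{1/2}\,d\mathbb W(t),\qquad t\in\mathbb R^q. \tag{5}$$
Let $\rho(V)$ be the supremum of the Bayes risks of finitely supported priors on $\Sigma$. This is the usual pointwise minimax constant, written in its Bayes form.

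A two-point prior shows that $\rho(V)>0$. A kernel estimator that reproduces polynomials shows that $\rho(V)<\infty$. The maps $g\mapsto c^\beta g(\cdot/c)$ preserve $\Sigma$, so, as in Donoho and Low (1992),
$$\rho(V)=\rho(1)V^{2\beta/(2\beta+q)}. \tag{6}$$

**Theorem 3.** (i) *If $s>s^*$, then*
$$NR_n\to\rho(u_0/p_0).$$
*The limit is unchanged if the estimator is told $f$.*

(ii) *If $s<s^*$, then*
$$NR_n\to\rho\{(u_0+w_0)/p_0\}.$$
*The limit is unchanged if the estimator may use only the pairs $(X_i,Z_i)$. Both statements in* (ii) *also hold when $s=s^*$ and the Hölder constant $A=A_n$ of $f$ tends to infinity.*

**Corollary 2.** *The ratio of the limits in* (ii) *and* (i) *is*
$$\Big(1+\frac{w_0}{u_0}\Big)^{2\beta/(2\beta+q)}.$$
*If $s=s^*$, then $\liminf NR_n>\rho(u_0/p_0)$ for every sufficiently large fixed $A$.*

**Proof.** The ratio follows from (6). Suppose the second statement fails. Since $R_n$ increases with $A$, for every $A$ there are then infinitely many $n$ at which $NR_n$ lies below the midpoint of the two limits. A sufficiently slow sequence $A_n\to\infty$ contradicts (ii). ∎

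For $\beta=2$ and $q=1$, this ratio is the factor $(1+w_0/u_0)^{4/5}$ that Chen obtained by comparing two particular estimators.

The laws used in our lower bounds have known uniform marginals for $X$ and $Y$, normal errors, and $Z$ independent of $X$ given $Y$. The lower bounds therefore persist under these stronger assumptions.

## 3. Examples

First let $X$ be uniform on $(-3,3)$ and let $Y=3\sin X+\varepsilon$, as in the simulations of Chen (1996). Take $Z=|Y|^{1/2}+\varepsilon'$, with independent standard normal errors. Here $m$ is smooth, but $f$ is not even Lipschitz. Chen's theorem does not apply, whereas Corollary 1 applies with $a=1/2$.

Next take $q=d=1$, $\beta=2$ and $b=0$. Table 1 shows the content of Theorems 2 and 3. There is a second transition at $a=5/8$, beyond which the oracle can be approximated at the parametric rate.

Table 1. Distance to the oracle and minimax constant in the scalar case

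| Smoothness of $f$ | Order of $G_n$ | $\lim n^{4/5}R_n$ |
|---|---|---|
| $0<a<2/5$ | $n^{-4/5}$ | $\rho\{(u_0+w_0)/p_0\}$ |
| $a=2/5$ | $n^{-4/5}$ | not determined for fixed $A$ |
| $2/5<a<5/8$ | $n^{-18a/(10a+5)}$ | $\rho(u_0/p_0)$ |
| $a\ge5/8$ | $n^{-1}$ | $\rho(u_0/p_0)$ |

Finally, keep $q=1$, $\beta=2$ and $b=0$, and let $a=2$. Then $s^*=2d/5$. An intermediate variable of dimension at most four gives the full gain. One of dimension six or more gives no first-order minimax gain.

## 4. Summary

Over the classes $\mathcal P_n$, the Markov property is worth as much as knowledge of $f$ when $a+b>d\beta/(2\beta+q)$. It does not reduce the first-order minimax risk when $a+b<d\beta/(2\beta+q)$. The order of the distance to the oracle is determined in all cases and is attained by explicit linear smoothers.

We have not determined the minimax constant at the threshold for fixed $A$, and we have not treated dependent triples. The estimators used for the constants in Theorem 3 come from a minimax theorem and depend on the constants of the class.

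## Appendix. Conditions and Proofs

The conditions for Theorem 1 are as follows.

**(C1)** $K$ on $\mathbb R^q$ and $K_1$ on $\mathbb R^d$ are bounded probability densities vanishing outside the unit ball. The kernel $K_1$ is bounded away from zero near the origin.

**(C2)** $E(Z\mid X,Y)=f(Y)$ and $\operatorname{Var}(Z\mid X,Y)\le C_0$.

**(C3)** $(X,Y)$ has a density $p(x,y)$ that is continuous at $x=0$ for each $y$. The marginal $p_X(x)=\int p(x,y)\,dy$ is continuous and positive at $0$. For some $0<a\le1$ and $A<\infty$, $|f(y)-f(y')|\le A|y-y'|^a$ whenever $|y-y'|\le1$.

For $\alpha>0$, let $\mathcal H(\alpha,A)$ consist of the functions on $[0,1]^d$ whose partial derivatives of order $\lceil\alpha\rceil-1$ are Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $A$. Let $\mathcal H(0,A)$ consist of the measurable functions bounded by $A$.

Fix $\beta,L,a,p_0,u_0,w_0>0$ and $b\ge0$. So that the class is not degenerate, take
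$$A\ge7u_0^{1/2},\qquad B\ge2p_0,\qquad C_0\ge w_0+100(u_0+w_0)^2.$$
Let $U_n=\{|x|\le h\log n\}$. The next conditions are to hold for some versions of the conditional quantities.

**(C4)** $Y\in[0,1]^d$ and $f\in\mathcal H(a,A)$. On $U_n$, the law of $X$ given $Y=y$ has a density $\pi(x\mid y)\le B$, and $\pi(x\mid\cdot)\in\mathcal H(b,B)$ for every $x\in U_n$.

**(C5)** $|m(x)-T(x)|\le L|x|^\beta$ on $U_n$, for some polynomial $T$ of degree less than $\beta$ with coefficients in $[-C_0,C_0]$.

**(C6)** On $U_n$, $E(Z^4\mid X=x)\le C_0$ and
$$|p_X(x)-p_0|+|u(x)-u_0|+|w(x)-w_0|\le1/\log n.$$

Condition (C5) is the pointwise smoothness condition used by Sacks and Ylvisaker (1978) and Fan (1993).

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$ or, for Theorems 2 and 3, on the law in $\mathcal P_n$. Throughout, $n$ is sufficiently large. Write $\mathbf X,\mathbf Y,\mathbf Z$ for the samples and $\mathbf f=(f(Y_i))_{i\le n}$.

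### A.1. Approximating the oracle

For a bounded, compactly supported $\varphi$, put
$$W_i=\varphi(X_i/h),\qquad \bar W_i=E(W_i\mid Y_i),\qquad v_i=\operatorname{Var}(W_i\mid Y_i),$$
$$e=(I-H)\mathbf f,\qquad \Delta=N^{-1}W^\top(H\mathbf Z-\mathbf f).$$

**Lemma 1.** *Under* (C2), *for any $H$ depending only on $\mathbf Y$,*
$$N^2E\Delta^2\le C_0E\|H^\top\bar W\|^2+E(\bar W^\top e)^2+\sum_iE\Big\{v_i\Big(C_0\sum_jH_{ij}^2+e_i^2\Big)\Big\}.$$

**Proof.** We have $N\Delta=W^\top H(\mathbf Z-\mathbf f)-W^\top e$. Given $(\mathbf X,\mathbf Y)$, its second moment is at most $C_0\|H^\top W\|^2+(W^\top e)^2$. Given $\mathbf Y$, the $W_i$ are independent with means $\bar W_i$ and variances $v_i$. Taking expectations proves the bound. ∎

Let $\Omega_n=\{\sum_iK(X_i/h)\ge Np_0/2\}$, where $p_0=p_X(0)$ in Theorem 1. Chernoff's bound gives $P(\Omega_n^c)\le e^{-cN}$. Take $\varphi=K$. On $\Omega_n$ we have $|\hat m-m^*|\le C|\Delta|$ and $\sum\omega_i^2\le C/N$. Off $\Omega_n$ we use $\sum\omega_i\le1$. Hence
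$$E(\hat m-m^*)^2\le CE\Delta^2+Ce^{-cN}\sup_{\mathbf Y}\big(\|H\|^2+\max_ie_i^2\big), \tag{7}$$
where $\|H\|$ is the operator norm.

**Proof of Theorem 1.** We use a covering argument of the kind in Devroye and Wagner (1980). Partition $\mathbb R^d$ into cubes of diameter $r\ell$, where $K_1\ge c$ on $\{|z|\le r\}$. Let $\nu_i$ be the number of observations in the cube containing $Y_i$. Then
$$0\le H_{ij}\le C\,1\{|Y_i-Y_j|\le\ell\}/\nu_i.$$
The rows of $H$ sum to one. Its column sums are bounded, because a ball of radius $\ell$ meets a bounded number of cubes. Therefore $\|H\|\le C$, $\sum_jH_{ij}^2\le C/\nu_i$ and $|e_i|\le A\ell^a$.

Take $\varphi=K$ and write $\bar W_i=h^qr_h(Y_i)$. Then $v_i\le Ch^qr_h(Y_i)$ and $E(\sum\bar W_i)^2\le CN^2$. Lemma 1 gives
$$NE\Delta^2\le CE\{r_h(Y_1)(\bar W_1+\nu_1^{-1}+\ell^{2a})\}+CN\ell^{2a}. \tag{8}$$
With $p_Y$ the density of $Y$, Scheffé's lemma gives
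$$E\Big|r_h(Y)-\frac{p(0,Y)}{p_Y(Y)}\Big|\le\int K(t)\int|p(ht,y)-p(0,y)|\,dy\,dt\to0.$$
So the $r_h(Y_1)$ are uniformly integrable.

Also $E\bar W_1\to0$. Since $\sum_i\nu_i^{-1}$ is the number of occupied cubes, for every $M$,
$$E\nu_1^{-1}\le P(|Y|>M)+C(1+M/\ell)^d/n.$$
Thus $E\nu_1^{-1}\to0$. The factor multiplying $r_h(Y_1)$ in (8) is bounded and tends to zero in probability, so the right side of (8) tends to zero. Now apply (7). ∎

**Lemma 2.** *Under* (C2) *and* (C4), *the projection first stage satisfies*
$$E\Delta^2\le C\Big(\frac1n+\ell^{2s}+\frac{k}{nN}+\frac{\ell^{2a}}N\Big).$$
*In particular, $E\Delta^2\le Ck^*/(nN)$ if $k\asymp k^*$.*

**Proof.** Taylor approximation on each cube gives, for every $\mathbf Y$ and every $x\in U_n$,
$$\|e\|\le Cn^{1/2}\ell^a,\qquad \big\|(I-H)(\pi(x\mid Y_i))_{i\le n}\big\|\le Cn^{1/2}\ell^b.$$
For $b=0$ the second bound uses only boundedness. Since $\bar W_i=h^q\int\varphi(t)\pi(ht\mid Y_i)\,dt$ and $I-H$ is an orthogonal projection,
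$$|\bar W^\top e|=|\{(I-H)\bar W\}^\top e|\le CN\ell^s.$$
Moreover, $|\bar W_i|+v_i\le Ch^q$, $\|H\|\le1$ and $\sum_{ij}H_{ij}^2=\operatorname{tr}H\le Ck$. Substitute these bounds in Lemma 1. For the last statement, use $k^*\ge N$, $k^*\ge k_2$ and $k^*\ge k_1$ on the first, second and fourth terms respectively. ∎

### A.2. A family of laws

Fix a smooth $\psi$ with compact support in $(0,1)^d$ such that
$$\int\psi=\int y_1\psi=0,\qquad\int\psi^2=1.$$
For example, place translates of one bump in four equal slabs along the first axis, with signs $-,+,+,-$, and normalize. If the bump approximates the indicator of its slab, then $\int\psi^4$ is arbitrarily close to $1$.

For each of the $k=\ell^{-d}$ cubes $Q$, let $\psi_Q$ be $\psi$ transported to $Q$ without changing its height. Let $n_Q$ be the number of $Y_i$ in $Q$. For $\lambda\in\{-1,1\}^k$, put $\psi_\lambda=\sum_Q\lambda_Q\psi_Q$.

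Let $f_0(y)=(12u_0)^{1/2}(y_1-1/2)$. Under the base law $P_0$, the variables $X$, $Y$ and $\zeta=Z-f_0(Y)$ are independent. Here $X$ is uniform on the centered ball of volume $1/p_0$, $Y$ is uniform on $[0,1]^d$, and $\zeta\sim\mathcal N(0,w_0)$.

For bounded, compactly supported $g$, put $\tilde g(x)=g(x/h)-E_0g(X/h)$. The subtracted constant is $O(h^q)$. Given such functions $g_0,\dots,g_J$ and sign vectors $\lambda^0,\dots,\lambda^J$, define on the support of $P_0$
$$p(x,y)=p_0\Big\{1+h^\beta\tilde g_0(x)\frac{f_0(y)}{u_0}+\eta\sum_{l=1}^J\tilde g_l(x)\psi_{\lambda^l}(y)\Big\},$$
$$Z\mid X,Y\sim\mathcal N\big(f_0(Y)+\delta\psi_{\lambda^0}(Y),\,w_0\big). \tag{9}$$

**Lemma 3.** *For fixed $\psi,g_0,\dots,g_J$ there is $c_1>0$, not depending on $A$, with the following property. Suppose that $0\le\eta\le c_1\ell^b$, $0\le\delta\le c_1A\ell^a$, and $\ell+\delta=O(n^{-\gamma})$ for some $\gamma>0$. Then, for large $n$ and all signs,* (9) *defines a law satisfying* (C2), (C4) *and* (C6). *The marginals of $X$ and $Y$ are those of $P_0$, and*
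$$m=h^\beta\tilde g_0+\eta\delta\sum_{l=1}^J\frac{\lambda^0\cdot\lambda^l}{k}\,\tilde g_l. \tag{10}$$

**Proof.** Choose $c_1$ so that the term containing $\eta$ is at most $1/4$ in absolute value. The expression in braces then lies in $[1/2,3/2]$. Both perturbations integrate to zero in each variable, which gives the marginals.

The Hölder constant of order $\alpha$ of $\psi_\lambda$ is at most $C\ell^{-\alpha}$, and $f_0\in\mathcal H(a,A/2)$. So (C4) holds for small $c_1$.

Formula (10) follows from $\int f_0=\int\psi_\lambda=\int f_0\psi_\lambda=0$, $\int f_0^2=u_0$ and $\int\psi_\lambda\psi_{\lambda'}=\lambda\cdot\lambda'/k$.

Finally, $\int f_0^2\psi_\lambda=O(\ell)$, so $u(x)=u_0+O(h^\beta+\ell+\delta)$. Also $w(x)=w_0$ and $E(Z^4\mid X,Y)\le72u_0^2+24w_0^2+o(1)$. ∎

We write $\mathrm{Hel}^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. This quantity is subadditive over products, dominates the squared total variation distance, and satisfies
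$$\mathrm{Hel}^2(p,p')\le\int\frac{(p-p')^2}{p+p'}\le2\,\mathrm{Hel}^2(p,p'). \tag{11}$$

Conditional densities given $\mathbf Y$ are taken relative to $P_0$. For a given cube $Q$, the densities of its responses when $f=f_0\pm\delta\psi_Q$ are
$$S_\pm=\prod_{Y_i\in Q}\exp\Big\{\pm\frac{\delta\psi_Q(Y_i)\zeta_i}{w_0}-\frac{\delta^2\psi_Q(Y_i)^2}{2w_0}\Big\}.$$
Put $\bar S=(S_++S_-)/2$ and $S'=(S_+-S_-)/2$.

### A.3. Proof of Theorem 2

The upper bound for the projection smoother follows from Lemma 2 and (7), since $\max e_i^2\le Cn$. For the direct smoother,
$$E(\tilde m-m^*)^2\le C_0E\sum\omega_i^2\le C/N.$$
The last assertion follows from (4), because $N$ and $k_1$ are $o(n)$, and $k_2=o(n)$ exactly when $s>s^*$.

We prove the lower bound one term at a time. If $\sigma$ is a uniform sign, $\xi$ is an independent standard normal variable and $\tau$ is a constant, then
$$E\operatorname{Var}(\sigma\mid\sigma\tau+\xi)=e^{-\tau^2/2}E\operatorname{sech}(\tau\xi)\ge e^{-\tau^2}. \tag{12}$$
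The inequality uses $\operatorname{sech}x\ge e^{-x^2/2}$ and Jensen's inequality.

*The term $N$.* In $P_0$, replace $f_0$ by $f_0+\sigma n^{-1/2}$. Both laws are in $\mathcal P_n$. On $\Omega_n$, $m^*=\sum\omega_if_0(Y_i)+\sigma n^{-1/2}$. By (12) with $\tau^2=1/w_0$, we get $G_n\ge c/n=cN/(nN)$.

*The term $k_1$.* In (9), take $g_0=0$, $\eta=0$, $k\asymp k_1$ and $\delta=c\ell^a$, with independent uniform signs $\lambda^0_Q$. Then $m=0$, so (C5) holds. The signs remain independent given the data. By (12), the Bayes risk for $m^*$ is at least
$$\delta^2E\sum_Q\Big\{\sum_{Y_i\in Q}\omega_i\psi_Q(Y_i)\Big\}^2e^{-C\delta^2n_Q}=\delta^2E\sum_i\omega_i^2e^{-C\delta^2n_{Q(i)}},$$
where $Q(i)$ is the cube containing $Y_i$. The equality holds because, given $\mathbf X$ and the cubes $Q(i)$, the variables $\psi_{Q(i)}(Y_i)$ are independent with mean zero and variance one.

Now $\delta^2E(n_{Q(i)}\mid\mathbf X)\le\delta^2(1+n/k)\le C$. With probability tending to one, the weights sum to one and at most $CN$ of them are nonzero, so $\sum\omega_i^2\ge c/N$. Jensen's inequality gives $G_n\ge c\delta^2/N\asymp k_1/(nN)$.

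*The term $k_2$.* We may assume $k_2>k_1$. Both are powers of $n$, so $k_2/k_1\to\infty$. Take $k\asymp k_2$ if $k_2\le n$, and $k\asymp N^{d/(2s)}$ otherwise. In the second case $N^{d/(2s)}>n$. In both cases
$$\ell^{2s}\asymp\frac{\min(k_2,n)}{nN},\qquad N\Big(1+\frac nk\Big)\ell^{2s}\le C,\qquad N\ell^{2b}\to\infty. \tag{13}$$
For the last relation, $N\ell^{2b}$ has order $(k_2/k_1)^{1+2a/d}$ in the first case and $\ell^{-2a}$ in the second.

In (9), take $J=1$, $g_0=0$, $g_1=1\{|t|\le1\}$, $\delta=c_2\ell^a$ and $\eta=c_2\ell^b$. Let $\lambda^1=\lambda$ and $\lambda^0=\sigma\lambda$, where $\sigma$ and the $\lambda_Q$ are independent uniform signs. Then $m=\sigma\eta\delta\tilde g_1$. For small $c_2$ we have $\eta\delta\le Lh^\beta$, and (C5) holds.

Given $\sigma$ and $\mathbf Y$, the data in different cubes are independent. In a cube $Q$, let $F_\pm$ be the density of its $X_i$ when $\lambda_Q=\pm1$. Put $\bar F=(F_++F_-)/2$ and $F'=(F_+-F_-)/2$. After averaging over $\lambda_Q$, the data in $Q$ have density $\bar F\bar S+\sigma F'S'$. By (11), the squared Hellinger distance between the two values of $\sigma$ is at most
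$$2\int\frac{F'^2}{\bar F}\int\frac{S'^2}{\bar S}\le2\,\mathrm{Hel}^2(F_+,F_-)\,\mathrm{Hel}^2(S_+,S_-)\le C(n_Q\eta^2h^q)(n_Q\delta^2).$$
Since $E\sum n_Q^2\le n+n^2/k$, the squared distance for the whole sample is at most $CN(1+n/k)\eta^2\delta^2\le Cc_2^4$. Choose $c_2$ so small that every test of $\sigma$ has error probability at least $1/4$.

We have $m^*=\sum\omega_if_0(Y_i)+\sigma\delta D$, where $D=\sum\omega_i\psi_\lambda(Y_i)$. Given $\mathbf X$ and $\lambda$, on $\Omega_n$, the variable $D$ has mean $\eta\{1-O(h^q)\}$ and variance at most $C/N$. By (13), $P(D\ge\eta/2)\to1$.

If $D\ge\eta/2$ and $|\bar m-m^*|<\eta\delta/2$, then the sign of $\bar m-\sum\omega_if_0(Y_i)$ equals $\sigma$. Hence every estimator satisfies
$$P(|\bar m-m^*|\ge\eta\delta/2)\ge1/4-o(1).$$
Thus $G_n\ge c\ell^{2s}$, which proves (4). ∎

### A.4. Proof of the lower bounds in Theorem 3

Let $\theta=0$ for part (i) and $\theta=w_0/(u_0+w_0)$ for part (ii). Define $V$ by
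$$\frac1V=p_0\Big\{\frac{(1-\theta)^2}{u_0}+\frac{\theta^2\int\psi^4}{w_0}\Big\}. \tag{14}$$
We show that $\liminf NR_n\ge\rho(V)$. In (i), $V=u_0/p_0$. In (ii), $V\to(u_0+w_0)/p_0$ as $\int\psi^4\to1$, so (6) gives the required bound.

*Step 1. The prior.* Take any finitely supported prior on $\Sigma$, with Bayes risk $\mathcal B$ in (5). Multiply its support points by $1-\epsilon$, where $0<\epsilon<1$. Call the resulting points $g_1,\dots,g_J$ and their probabilities $\mu_1,\dots,\mu_J$. Shrinking the signal is equivalent to increasing the noise, so the new prior has Bayes risk at least $(1-\epsilon)^2\mathcal B$.

Draw $j$ from $\mu$, and draw $\lambda^1,\dots,\lambda^J$ independently and uniformly. Use (9) with $g_0=(1-\theta)g_j$ and $\lambda^0=\lambda^j$.

For (i), take $\eta=\delta=0$ and $\ell=1/n$. Then $f=f_0$ throughout, so it does not matter whether $f$ is known.

For (ii), we may assume $A\le\log n$, since decreasing $A$ shrinks the class. Take
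$$\ell^{-1}=\big\lfloor\{c_1^2A/(\theta h^\beta)\}^{1/s}\big\rfloor,\qquad\eta=c_1\ell^b,\qquad\delta=\theta h^\beta/\eta.$$
Then $\delta\le c_1A\ell^a$, and Lemma 3 applies. Moreover, $k\asymp A^{d/s}n^{s^*/s}$, so
$$n/k\to0. \tag{15}$$

With probability tending to one, $|\lambda^j\cdot\lambda^l|/k\le k^{-1/4}$ for all $l\ne j$. By (10),
$$h^{-\beta}m(ht)=g_j(t)+\theta\sum_{l\ne j}\frac{\lambda^j\cdot\lambda^l}{k}g_l(t)+O(h^q),$$
where the last term is constant in $t$. On that event (C5) holds, because $(1-\epsilon)(1+Jk^{-1/4})\le1$ and the coefficients of the polynomial part of $m$ tend to zero. Also $h^{-\beta}m(0)=g_j(0)+o(1)$.

Estimators of $h^{-\beta}m(0)$ may be truncated to a fixed interval containing all its values under this prior. Hence $NR_n$ is at least the Bayes risk for $g_j(0)$, less $o(1)$. Since the loss is now bounded, changing the laws by $o(1)$ in total variation changes that risk by $o(1)$.

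*Step 2. Reduction to independent observations.* This step is needed only for (ii). Given $j$ and $\mathbf Y$, the data in different cubes are independent. Fix an occupied cube $Q$, and let $\tau=(\lambda^1_Q,\dots,\lambda^J_Q)$. For $Y_i\in Q$, put
$$\alpha_i=(1-\theta)h^\beta\tilde g_j(X_i)f_0(Y_i)/u_0,\qquad\gamma_i=\eta\psi_Q(Y_i)\sum_l\tau_l\tilde g_l(X_i).$$
Let $F^j_\tau=\prod(1+\alpha_i+\gamma_i)$ and $F_\tau=\prod(1+\gamma_i)$. The data in $Q$ have density
$$p_{Qj}=E_\tau(F^j_\tau S_{\tau_j}).$$
We compare it with the density $p_{Q*}=(E_\tau F_\tau)\bar S$, which does not depend on $j$:
$$p_{Qj}-p_{Q*}=E_\tau\{(F^j_\tau-F_\tau)S_{\tau_j}\}+E_\tau\{(F_\tau-1)(S_{\tau_j}-\bar S)\}. \tag{16}$$

Let $\|\cdot\|_0$ be the $L^2(P_0)$ norm given $\mathbf Y$. We have $\|\alpha_i\|_0\le Ch^{\beta+q/2}=Cn^{-1/2}$ and $\|\gamma_i\|_0\le C\eta h^{q/2}$. Every factor of $F^j_\tau$ and $F_\tau$ lies in $[1/2,3/2]$. Telescoping the products gives
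$$\|F^j_\tau-F_\tau\|_0\le C^{n_Q}n^{-1/2},\qquad\|F_\tau-1\|_0\le C^{n_Q}\eta h^{q/2}.$$
Also,
$$\|S_\pm-1\|_0^2=\exp\Big\{\delta^2\sum_{Y_i\in Q}\psi_Q(Y_i)^2/w_0\Big\}-1\le C^{n_Q}\delta^2.$$

Under $P_0$ and given $\mathbf Y$, the $F$'s are independent of the $S$'s. Since $\eta\delta h^{q/2}\le n^{-1/2}$, (16) yields $\|p_{Qj}-p_{Q*}\|_0^2\le C^{n_Q}/n$. As $\cosh\ge1$, we also have $p_{Q*}\ge2^{-n_Q}e^{-Cn_Q\delta^2}$. By (11),
$$\mathrm{Hel}^2(p_{Qj},p_{Q*})\le C^{n_Q}/n.$$

Now replace $p_{Qj}$ by $p_{Q*}$ in every cube with $n_Q\ge2$. Since $P(n_Q=r)\le(n/k)^r/r!$, the squared Hellinger distance between the original and modified laws is at most
$$\frac kn\sum_{r\ge2}\frac{(Cn/k)^r}{r!}=O(n/k).$$
This tends to zero by (15).

Let $\bar P_j$ be the law of a single observation, averaged over the signs. The modified sample can be generated from an i.i.d. sample from $\bar P_j$ without knowing $j$: keep $\mathbf Y$, and redraw the $(X_i,Z_i)$ from $p_{Q*}$ in each cube with $n_Q\ge2$. It therefore suffices to bound the Bayes risk for this i.i.d. sample from below.

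*Step 3. The limit experiment.* Let $\Psi=\sum_Q\psi_Q$. Let $\bar P_*$ be the law with density $\bar S$, for a single observation, relative to $P_0$. Under $\bar P_*$, $X$ is independent of $(Y,\zeta)$. Given $Y$, the law of $\zeta$ is the equal mixture of $\mathcal N(\pm\delta\Psi(Y),w_0)$.

Since $E_\tau(\tau_lS_{\tau_j})=1\{l=j\}S'$, we obtain $d\bar P_j/d\bar P_*=1+\chi_j$, where
$$\chi_j=\tilde g_j(X)\Big[(1-\theta)h^\beta\frac{f_0(Y)}{u_0}+\eta\Psi(Y)\tanh\Big\{\frac{\delta\Psi(Y)\zeta}{w_0}\Big\}\Big].$$
The two terms in brackets are orthogonal, by the symmetry of $\zeta$. Using $\eta\delta=\theta h^\beta$, $\delta\to0$, $nh^{q+2\beta}=1$ and (14), we find
$$E_*\chi_j=0,\qquad nE_*\chi_j\chi_l\to\Gamma_{jl}:=V^{-1}\int g_jg_l,\qquad nE_*\chi_j^4=O(N^{-1}).$$

Let $\chi_{ij}$ be the value of $\chi_j$ at observation $i$. These relations give $\max_i|\chi_{ij}|\to0$ and $\sum_i\chi_{ij}^2\to\Gamma_{jj}$ in probability. By Lyapunov's theorem, $(\sum_i\chi_{ij})_j$ converges in law to $\mathcal N(0,\Gamma)$. Expanding $\log(1+\chi_{ij})$ shows that the likelihood ratios $\Lambda_j=\prod_i(1+\chi_{ij})$ converge jointly in law to those of (5) against zero signal.

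The Bayes risk equals
$$E_*\min_z\sum_j\mu_j\Lambda_j\{z-g_j(0)\}^2.$$
The integrand is a nonnegative continuous function of $(\Lambda_j)$. By Fatou's lemma for convergence in law, the lower limit is at least the Bayes risk in (5). That risk is at least $(1-\epsilon)^2\mathcal B$. Let $\epsilon\to0$ and take the supremum over priors. ∎

### A.5. Proof of the upper bounds in Theorem 3

We localize with a pilot estimate and then apply a nearly optimal rule for the limit experiment, following the general method of Le Cam (1986).

**Lemma 4.** *Given $V,M,\epsilon>0$, there are a centered ball $U\subset\mathbb R^q$, bounded orthonormal functions $\varphi_1,\dots,\varphi_J$ on $U$, and a continuous $\Phi:\mathbb R^J\to[-M,M]$ with the following property. Let $T$ be a polynomial of degree less than $\beta$ with coefficients in $[-M,M]$, and let $|g(t)-T(t)|\le L|t|^\beta$ on $U$. Then, for independent standard normal $\xi_j$,*
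$$E\Big[\Phi\big\{(\langle g,\varphi_j\rangle+V^{1/2}\xi_j)_{j\le J}\big\}-T(0)\Big]^2\le\rho(V)+\epsilon.$$

**Proof.** Choose $U$ so large that $|T(t)|\le L|t|^\beta$ outside $U$ for all such $T$. Each such $g$, extended by zero, is then in $\Sigma$. The pairs $(T(0),g)$ form a closed, bounded, convex subset $\mathcal K$ of $\mathbb R\times L^2(U)$. So $\mathcal K$ is compact and metrizable in the weak topology.

Take an orthonormal basis of $L^2(U)$ consisting of bounded functions. Let $\mathcal D$ be the convex set of continuous, $[-M,M]$-valued functions of finitely many observed coefficients. The risk $r(\Phi,\cdot)$ is weakly continuous on $\mathcal K$ and convex in $\Phi$.

Ky Fan's (1953) minimax theorem allows the infimum and maximum to be interchanged for a function that is convex in one argument, and concave and continuous in the other over a compact convex set. Applied to the Borel probability measures $\mu$ on $\mathcal K$, it gives
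$$\inf_{\mathcal D}\max_{\mathcal K}r=\max_\mu\inf_{\mathcal D}\int r\,d\mu.$$
Under the marginal law of the observations, $\mathcal D$ is $L^2$-dense among the $[-M,M]$-valued rules. The inner infimum is therefore the Bayes risk of $\mu$ in (5).

The weak and norm Borel sets coincide. By separability, $\mu$ can be coupled to a finitely supported prior on $\mathcal K$ with arbitrarily small expected norm distance. The total variation distance between two laws in (5) is at most $V^{-1/2}\|g-g'\|_2$, and the loss is bounded. So the Bayes risk of $\mu$ is at most $\rho(V)$. ∎

Fix $0<\epsilon<1$ and split the sample into parts of sizes $n_1=\lfloor\epsilon n\rfloor$ and $n_2=n-n_1$.

*The pilot.* Let $\phi(t)$ be the vector of monomials of degree less than $\beta$, multiplied by $1\{|t|\le1\}$. On the first part, regress $Z_i$ on $\phi(X_i/h)$ to obtain a polynomial $\hat T$. Set $\hat T=0$ if the smallest eigenvalue of
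$$\hat\Gamma=(n_1h^q)^{-1}\sum_i\phi(X_i/h)\phi(X_i/h)^\top$$
is less than half that of $p_0\int\phi\phi^\top$. By Bernstein's inequality, this event has probability at most $Ce^{-cN}$.

With $T$ as in (C5), let $\mathcal E$ be the largest absolute coefficient of $t\mapsto h^{-\beta}(T-\hat T)(ht)$. On the exceptional event, $\mathcal E\le Ch^{-\beta}$. Off it,
$$\mathcal E\le Ch^{-\beta}\Big\|(n_1h^q)^{-1}\sum_i\phi(X_i/h)\{Z_i-T(X_i)\}\Big\|.$$
The vector inside the norm has mean $O(h^\beta)$ by (C5). Its fourth central moment is $O(N^{-2})$ by (C6). Hence $E\mathcal E^4\le C_\epsilon$, uniformly over $\mathcal P_n$.

*The estimator.* For (i), let $V=u_0/\{p_0(1-\epsilon)\}$. Let $\hat Z_i$ be the fitted values of the projection first stage, computed on the second part with $k\asymp k^*$. For (ii), let $V=(u_0+w_0)/\{p_0(1-\epsilon)\}$ and $\hat Z_i=Z_i$. With $\Phi$ and $\varphi_j$ from Lemma 4, and sums over the second part, define
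$$\hat U_j=\frac1{p_0n_2h^{q+\beta}}\sum_i\varphi_j(X_i/h)\{\hat Z_i-\hat T(X_i)\},\qquad\bar m=\hat T(0)+h^\beta\Phi(\hat U_1,\dots,\hat U_J).$$
In (ii), this estimator uses neither the $Y_i$ nor the value of $A$.

Condition on a pilot with $\mathcal E\le M$. Then $g(t)=h^{-\beta}(m-\hat T)(ht)$ satisfies the hypothesis of Lemma 4. In (i), replacing $\hat Z_i$ by $f(Y_i)$ changes $\hat U_j$ by a term that does not involve the pilot. By Lemma 2, its mean square is $O(k^*/n)=o(1)$.

After this replacement, the $\hat U_j$ are sums of i.i.d. terms in both cases. By (C6) and $n_2h^{q+2\beta}\to1-\epsilon$, their means are $\langle g,\varphi_j\rangle+o(1)$, and their covariance matrix tends to $V$ times the identity. The sum of the fourth moments of the terms is $O(N^{-1})$. These estimates are uniform over $\mathcal P_n$ and over such pilots.

The means are bounded, and $\Phi$ is bounded and continuous. Apply Lyapunov's theorem along subsequences on which the means and $g(0)$ converge. By Lemma 4, the conditional value of $NE\{\bar m-m(0)\}^2$ is then at most $\rho(V)+\epsilon+o(1)$, uniformly.

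On $\{\mathcal E>M\}$, the normalized loss is at most $(M+\mathcal E)^2\le4\mathcal E^4/M^2$. Therefore
$$\limsup_{n\to\infty}\ \sup_{\mathcal P_n}NE\{\bar m-m(0)\}^2\le\rho(V)+\epsilon+4C_\epsilon/M^2.$$
Let $M\to\infty$ and then $\epsilon\to0$. Together with Section A.4, this proves Theorem 3. ∎
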